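\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}\def\F{\mathbb F}\def\G{\mathbb G}
\def\cQ{\mathcal Q}\def\cV{\mathcal V}\def\cS{\mathcal S}\def\cH{\mathcal H}
\def\sA{\mathscr A}\def\sB{\mathscr B}\def\fm{\mathfrak m}
\def\th{\theta}\def\Th{\Theta}\def\eps{\varepsilon}\def\si{\sigma}
\def\h{\widehat}\def\wt{\widetilde}\def\one{\mathbf 1}\def\ii{\mathrm i}

\begin{document}

\title{\bf Maximum Principle for Partially Observed Control under Model Uncertainty without Compactness of the Set of Priors}
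\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study the robust control of a partially observed forward-backward system with regime switching. Its deterministic coefficients depend on an unknown parameter $\th$ and obey Lipschitz-type bounds uniformly in $\th$. The maximum principle of Hao, Wen and Xiong for this problem assumes a weakly compact convex set of priors, Lipschitz dependence on $\th$, and a convex control domain. Of these assumptions we keep only the convexity of the set of priors.

We first show that, on each $L^4$-bounded set of controls, the costs of all such models form a relatively weakly compact set of bounded functions. If the cost is convex in the initial value $Y(0)$ of the backward component, this gives a necessary and sufficient condition for optimality, and a minimax equality for bounded control domains. For coefficients with Lipschitz derivatives we then prove a pointwise maximum principle. It has tangent-cone form in general, and Pontryagin's form when the noise coefficients are uncontrolled. Its multiplier is a sequence of priors, and a portfolio problem shows that a single prior need not exist. In the compact, continuous case one prior suffices, and the optimal control globally minimizes the corresponding Bayesian cost, linearized in $Y(0)$. The Hamiltonians must be averaged with posterior weights; the earlier statement omits them and fails in a simple example.

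\medskip
\noindent{\bf Key words:} maximum principle, model uncertainty, partial information, regime switching, least favourable prior, weak compactness

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 49K35, 60H10.

\section{Introduction}

Fix a horizon $T>0$. On a complete probability space $(\Omega,\mathscr F,\P)$, let $B=(W,G)$ be a two-dimensional Brownian motion. Let $\alpha$ be an independent finite-state Markov chain with rates $\lambda_{ij}$ and a deterministic initial state. The augmented filtrations of $(B,\alpha)$ and of $G$ are $\F=(\mathscr F_t)$ and $\G=(\mathcal G_t)$. For $\ell=(i,j)$ with $i\ne j$, let $N_\ell$ count the jumps from $i$ to $j$, and put
$$\lambda_\ell(t)=\lambda_{ij}\one_{\{\alpha(t-)=i\}},\quad dM_\ell=dN_\ell-\lambda_\ell\,dt,\quad K\bullet dM=\sum_\ell K_\ell\,dM_\ell,\quad \lambda K=\sum_\ell\lambda_\ell K_\ell .$$
An unknown parameter $\th$ ranges over a measurable space $\Th$, and $\cQ$ is a nonempty convex set of probability measures on $\Th$, called priors. The control domain $V$ is any nonempty subset of $\R^d$.

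\begin{definition}
The set $\cV_{ad}$ of admissible controls consists of the $\G$-predictable $V$-valued processes $v$ with $\E\int_0^T|v(t)|^4dt<\infty$.
\end{definition}

Following Hao, Wen and Xiong \cite{HWX}, we associate with $\th$ and $v$ the scalar forward-backward stochastic differential equation (FBSDE)
\begin{equation}\label{sys}
\left\{\begin{aligned}
dX&=b_\th\,dt+\si_\th\,dW+\bar\si_\th\,(dG-h_\th\,dt)+\beta_\th\bullet dM,&X(0)&=x_0,\\
dY&=-f_\th(t,\Xi(t),v(t),\alpha(t-))\,dt+Z\,dW+\bar Z\,dG+K\bullet dM,&Y(T)&=\Phi_\th(X(T),\alpha(T)),\\
dR&=R\,h_\th\,dG,&R(0)&=1.
\end{aligned}\right.
\end{equation}
Here $b_\th,\si_\th,\bar\si_\th,\beta_\th$ are evaluated at $(t,X(t-),v(t),\alpha(t-))$, the function $h_\th$ at $(t,X(t-),\alpha(t-))$, and
$$\Xi(t)=\big(X(t-),Y(t-),Z(t),\bar Z(t),\lambda K(t)\big).$$
We write $X^v_\th$, $Y^v_\th$, and so on, when the dependence matters. Under the probability $R^v_\th(T)\cdot\P$, the observation $G$ is a Brownian motion plus the drift $h_\th$. The cost in model $\th$, the Bayesian cost and the robust cost are
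$$J_\th(v)=\E\big[R^v_\th(T)\Psi_\th(X^v_\th(T))\big]+\Lambda_\th(Y^v_\th(0)),\qquad J_Q(v)=\int_\Th J_\th(v)\,Q(d\th),\qquad J(v)=\sup_{Q\in\cQ}J_Q(v).$$

\noindent{\bf Problem (P).} Find $\h v\in\cV_{ad}$ with $J(\h v)=\inf_{v\in\cV_{ad}}J(v)$.

\subsection{Motivation}

Compactness of $\cQ$ is natural when $\th$ is one of finitely many market states. It fails as soon as the timing of these states is completely unknown.

\begin{example}\label{ex:mot}
Let $T=1$. An investor observes the cumulative return $G$ of a stock, whose drift $\th(t)$ is $1$ in bull periods and $-1$ in bear periods. She knows nothing about when these periods occur. Thus $\Th$ is the set of $\{-1,1\}$-valued functions in $L^2(0,1)$, and $\cQ$ is the set of all Borel probabilities on $\Th$. A position $v(t)\in[-1,1]$ produces the gain $X=\int v\,dG$. She minimizes the worst expected value of $-X(1)+\frac\kappa2X(1)^2$, where $\kappa\ge0$.

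The Rademacher functions lie in $\Th$ and have no convergent subsequence, so $\cQ$ is not weakly compact. In Section \ref{s5} we find an optimal control for which every prior is a worst case, although no prior satisfies the first-order condition.
\end{example}

\subsection{Literature Review}

For a known model, the general stochastic maximum principle is due to Peng \cite{Peng}. Partially observed systems were treated by Tang \cite{Tang}, and their forward-backward versions by Wang, Wu and Xiong \cite{WWX} and by Zheng and Shi \cite{ZS}. Minimax principles over compact parameter sets were developed by Vinter \cite{Vinter} and by Boltyanski and Poznyak \cite{BP}.

Hu and Wang \cite{HW} introduced the robust recursive cost. They obtained a first-order condition with a single worst-case prior by convex variation, weak convergence and Sion's theorem. Hao, Wen and Xiong \cite{HWX} carried this method over to \eqref{sys}; their Theorem 4.8 is the result that we improve. Jing \cite{Jing} derived second-order conditions, and Li, Li and Peng \cite{LLP} recently treated mean-field systems with jumps. All four papers assume a convex control domain, a weakly compact set of priors on a locally compact Polish space, and continuity in $\th$.

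Several ideas used below come from decision theory and game theory. Least favourable priors, and sequences of them, go back to Wald \cite{Wald}. The use of an atomless observation in place of randomization goes back to Dvoretzky, Wald and Wolfowitz \cite{DWW}. Our separation argument is the one behind Fan's minimax theorem \cite{Fan}. The link between weak compactness of a family of payoffs and the existence of a value is also classical; see Young \cite{Young}. For values of differential games in mixed strategies see \cite{BLQ,CS}, and for a minimax approach to the Bayesian Merton problem see \cite{BCLL}.

\subsection{The Contribution of This Paper}

Throughout, the coefficients are deterministic, measurable in $(\th,t)$, and satisfy the uniform bounds of Assumption \ref{A1}.

\begin{itemize}
\item[(i)] \emph{Compactness is automatic.} On an $L^4$-bounded set of controls, the costs of all models with given bounds form a relatively weakly compact subset of the Banach space of bounded functions (Theorem \ref{th:wc}). This is the main new ingredient. The difficulty is that the coefficients may oscillate arbitrarily fast in time, the control may oscillate with them, and the generator is nonlinear in $(Z,\bar Z,K)$.

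\item[(ii)] \emph{An equivalent Bayesian problem.} Suppose that every $\Lambda_\th$ is convex. Then there is one limit $J_*$ of Bayesian costs such that $\h v$ is optimal if and only if it minimizes $J_*$ and $J_*(\h v)=J(\h v)$ (Theorem \ref{th:eq}). If $V$ is also bounded, there is no duality gap. No differentiability is needed, and no convexity in the forward state or the control.

\item[(iii)] \emph{The maximum principle.} For coefficients with Lipschitz derivatives, Theorem \ref{th:mp} gives a pointwise condition on the tangent cone of $V$, without any topology on $\Th$. If the noise coefficients are uncontrolled, it gives Pontryagin's condition over all of $V$. The multiplier is a sequence of priors, which is unavoidable by Section \ref{s5}.

\item[(iv)] \emph{A stronger conclusion in the setting of \cite{HWX}.} There the sequence can be taken constant. For this prior, the optimal control is a global minimizer of the Bayesian cost with $\Lambda_\th$ linearized, rather than only a stationary point. The pointwise condition contains likelihood weights that are missing from \cite[Theorem 4.8]{HWX}, and Example \ref{ex:w} shows that they are needed.
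\end{itemize}

Section \ref{s2} collects standard tools. Section \ref{s3} proves (i) and (ii), and Section \ref{s4} proves (iii), (iv) and a converse. Section \ref{s5} solves Example \ref{ex:mot}, and Section \ref{s6} concludes.

\section{Preliminaries}\label{s2}

For a process $\psi$ we use the norms
$$\|\psi\|_p^p=\E\int_0^T|\psi|^pdt,\qquad\|\psi\|_{\cS^p}^p=\E\sup_t|\psi(t)|^p,\qquad\|\psi\|_{\cH^p}^p=\E\Big(\int_0^T|\psi|^2dt\Big)^{p/2}.$$
The process of left limits is $\psi_-$. Integrands of $M_\ell$ are predictable, and those produced by martingale representation are set to zero where $\lambda_\ell=0$. We put $\cV_r=\{v\in\cV_{ad}:\|v\|_4\le r\}$ and consider only those $r$ for which this set is nonempty.

\subsection{FBSDEs with Regime Switching}

\begin{lemma}\label{le:std}
In the following statements the coefficients are predictable and uniformly Lipschitz in the unknowns, which may be vectors. The constant $C$ depends only on $p$, $T$, the dimensions, the rates and the Lipschitz constant.
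\begin{itemize}
\item[(i)] For $p\in\{2,4\}$ and $\xi\in L^p(\mathscr F_T)$, there is a unique $(z,k)$ with $y(t):=\E[\xi|\mathscr F_t]=\E\xi+\int_0^tz\cdot dB+\int_0^tk\bullet dM$ and $\|y\|_{\cS^p}+\|(z,k)\|_{\cH^p}\le C\|\xi\|_{L^p}$.
\item[(ii)] For $p\ge2$, the equation $dX=b(t,X_-)dt+\si(t,X_-)\cdot dB+\beta(t,X_-)\bullet dM$ has a unique solution, and
$$\|X\|_{\cS^p}\le C\Big(|X(0)|+\Big\|\int_0^T|b(t,0)|dt\Big\|_{L^p}+\|\si(\cdot,0)\|_p+\|\beta(\cdot,0)\|_p\Big).$$
\item[(iii)] For $p\in\{2,4\}$, the equation $dy=-F(t,y_-,z,k)dt+z\cdot dB+k\bullet dM$, $y(T)=\xi$, has a unique solution in $\cS^p\times\cH^p$, and
$$\|y\|_{\cS^p}+\|(z,k)\|_{\cH^p}\le C\Big\||\xi|+\int_0^T|F(t,0,0,0)|dt\Big\|_{L^p}.$$
\end{itemize}
In (ii) and (iii) the right-hand sides are assumed finite. For $p=2$ the Picard iterates converge in the displayed norms, at a rate that depends only on the above parameters and on a bound for the right-hand side.
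\end{lemma}

These facts are standard; compare \cite[Section 2]{HWX}. Part (i) is martingale representation combined with the Doob and Burkholder--Davis--Gundy inequalities and the bound $\E\langle y\rangle_T^2\le4\E[y]_T^2$. Part (ii) follows from Kunita's inequality \cite{Kunita} and Gronwall's lemma. Part (iii) follows from (i) by contraction on short intervals.

By Picard iteration, solutions depend measurably on $\th$ as elements of separable $L^p$ spaces. Integrals of processes over $\Th$ are Bochner integrals. For a process $\psi$, we take the $\G$-predictable version of $\E[\psi(t)|\mathcal G_t]$.

\subsection{Weak Compactness}

We use four classical results; see \cite[Chapter V]{DS} and, for the last one, \cite[Chapter XIII]{Diestel}.

\begin{lemma}\label{le:ban}
Let $S$ be a subset of a Banach space.
\begin{itemize}
\item[(i)] {\rm(Eberlein--\v Smulian)} $S$ is relatively weakly compact if and only if each sequence in $S$ has a weakly convergent subsequence.
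\item[(ii)] {\rm(Krein)} If $S$ is relatively weakly compact, its closed convex hull is weakly compact.
\item[(iii)] {\rm(Mazur)} If $S$ is convex, its weak and norm closures coincide.
\item[(iv)] {\rm(Grothendieck)} If for every $\eps>0$ the set $S$ lies within distance $\eps$ of a relatively weakly compact set, then $S$ is relatively weakly compact.
\end{itemize}
\end{lemma}

\section{Equivalent Bayesian Problem of Problem (P)}\label{s3}

The following assumption is always in force.

\begin{assumption}\label{A1}
The coefficients are deterministic and jointly measurable in $\th$ and their other arguments. There is a constant $L$ such that, for every $\th$, time and regime:
\begin{itemize}
\item[(i)] $b,\si,\bar\si,\beta,h$ are $L$-Lipschitz in $(x,v)$, $f$ is $L$-Lipschitz in $(y,z,\bar z,k)$, and $\Lambda$ is $L$-Lipschitz;
\item[(ii)] for $\phi=f,\Phi,\Psi$, with the other arguments fixed,
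$$|\phi(x,v)-\phi(x',v')|\le L(1+|x|+|x'|+|v|+|v'|)(|x-x'|+|v-v'|);$$
\item[(iii)] $|\bar\si|+|h|+|\Lambda(0)|\le L$, \ $|b|+|\si|+|\beta|\le L(1+|x|+|v|)$, and
$$|f(t,x,0,0,0,0,v,i)|\le L(1+|x|^2+|v|^2),\qquad|\Phi|+|\Psi|\le L(1+|x|^2).$$
\end{itemize}
\end{assumption}

The next assumption is used only to replace a sequence of priors by a single prior.

\begin{assumption}\label{A2}
$\Th$ is a metric space with its Borel $\si$-field, $\cQ$ is weakly compact, and each coefficient is continuous in $\th$ when its other arguments are fixed.
\end{assumption}

A \emph{model} $\fm$ is any collection of deterministic Borel coefficients satisfying (i)--(iii) of Assumption \ref{A1} with the constant $L$. It need not come from $\Th$. We call $b,\si,\bar\si,\beta,h,f$ its \emph{running coefficients}. Its cost is $J(\fm,v)$, and we put
$$O(\fm,v)=\big(\E[R(T)\Psi(X(T))],\,Y(0)\big)\in\R^2 .$$
Constants never depend on the model. By Lemma \ref{le:std}, for $v\in\cV_r$,
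\begin{equation}\label{bd}
\|X\|_{\cS^4}+\|Y\|_{\cS^2}+\|\Xi\|_2+|J(\fm,v)|\le C_r,\qquad\|R\|_{\cS^p}\le C_p\quad(p<\infty).
\end{equation}

\subsection{Stability and Mixing of Controls}

\begin{lemma}\label{le:stab}
Let $\fm,\fm'$ be models and $v,v'\in\cV_r$. For a coefficient $\phi$, let $\Delta\phi$ be the difference between $\phi$ with control $v$ and $\phi'$ with control $v'$, both evaluated along the state of $(\fm,v)$. Then $|O(\fm,v)-O(\fm',v')|\le C_rD$, where
$$D=\sum_{\phi=b,\si,\bar\si,\beta,h}\|\Delta\phi\|_3+\|\Delta f\|_{3/2}+\|\Delta\Phi\|_{L^{3/2}}+\|\Delta\Psi\|_{L^{3/2}}.$$
\end{lemma}

\begin{proof}
Since $\bar\si$ and $h$ are bounded, $b-\bar\si h$ is Lipschitz. Lemma \ref{le:std}(ii) gives $\|X-X'\|_{\cS^3}\le CD$, and hence $\|\log R(T)-\log R'(T)\|_{L^3}\le CD$. By Assumption \ref{A1}(ii), the differences $\Psi(X(T))-\Psi'(X'(T))$ and $Y(T)-Y'(T)$ have $L^{3/2}$ norm at most $C_rD$. The first component of $O$ is now estimated by $|R-R'|\le(R+R')|\log R-\log R'|$, H\"older's inequality and \eqref{bd}.

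For the second component, linearize $f'$ in $(y,z,\bar z,k)$ by bounded predictable difference quotients $a_1,\dots,a_4$. Let
$$d\Gamma=\Gamma_-\Big(a_1dt+a_2dW+a_3dG+a_4\sum_\ell dM_\ell\Big),\qquad\Gamma(0)=1.$$
It\^o's formula gives $Y(0)-Y'(0)=\E[\Gamma(T)(Y(T)-Y'(T))+\int_0^T\Gamma F\,dt]$, where
$$|F|\le|\Delta f|+C(1+|X|+|X'|+|v'|)|X-X'|.$$
Since $\|\Gamma\|_{\cS^3}\le C$ and $\|F\|_{3/2}\le C_rD$, the result follows.
\end{proof}

\begin{lemma}\label{le:cons}
Let $v,v'\in\cV_r$.
\begin{itemize}
\item[(a)] $|O(\fm,v)-O(\fm,v')|\le C_r\|v-v'\|_3$.
\item[(b)] Let $\fm^\delta$ be $\fm$ with its running coefficients set to zero on $[0,\delta]$. Then $|O(\fm,v)-O(\fm^\delta,v)|\le C_r\delta^{1/12}$.
\item[(c)] Suppose that the coefficients of $\fm$ and $\fm'$ differ by at most $1/\rho$, for all times and regimes, when $|(x,y,z,\bar z,k,v)|\le\rho$. Then $|J(\fm,v)-J(\fm',v)|\le C_r\rho^{-1/6}$, provided $\rho\ge C_r$.
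\item[(d)] Under Assumption \ref{A2}, $Y^v_\th(0)$ and $J_\th(v)$ are bounded and continuous in $\th$.
\end{itemize}
\end{lemma}

\begin{proof}
Each part is an application of Lemma \ref{le:stab}. Part (a) uses Assumption \ref{A1}(i) and (ii). For the others, note that along the state, $b,\si,\bar\si,\beta,h$ are bounded in $L^4$ and $f,\Phi,\Psi$ are bounded in $L^2$. By H\"older's inequality, a set of measure $\eps$ therefore contributes at most $C_r\eps^{1/12}$ to $D$. For (b), take the set $[0,\delta]\times\Omega$. For (c), take $\{|(\Xi,v)|>\rho\}$ and $\{|X(T)|>\rho\}$, which have measure at most $C_r\rho^{-2}$, and recall that $|Y(0)|\le C_r$. Part (d) follows by dominated convergence.
\end{proof}

The controller can use the first instants of the observation as a lottery. The next lemma shows that this works for all models at once, despite the nonlinear generator.

\begin{lemma}\label{le:mix}
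Let $v_1,\dots,v_N\in\cV_{ad}$, let $\mu$ be a probability vector, and let $\eps>0$. There is $v\in\cV_{ad}$ such that
$$\Big|O(\fm,v)-\sum_j\mu_jO(\fm,v_j)\Big|\le\eps\qquad\text{for every model }\fm.$$
\end{lemma}

\begin{proof}
Let $\G^\delta$ be the augmented filtration of $G^\delta(t)=G(t\vee\delta)-G(\delta)$. As $\delta\downarrow0$, the predictable $\si$-fields of $\G^\delta$ increase, and they generate that of $\G$ up to $dt\otimes\P$-null sets. Finite-valued controls are $\|\cdot\|_4$-dense in $\cV_{ad}$, and their level sets can be approximated in measure by $\G^\delta$-predictable partitions. By Lemma \ref{le:cons}(a), we may thus assume that all $v_j$ are finite-valued and $\G^\delta$-predictable for all small $\delta$.

Choose a partition $(E_j)$ of $\Omega$ in $\si(G(\delta))$ with $\P(E_j)=\mu_j$. Let $v$ equal a fixed point of $V$ on $[0,\delta]$, and $\sum_j\one_{E_j}v_j$ afterwards. Its bound does not depend on $\delta$.

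In the model $\fm^\delta$, the system with control $v_j$ can be solved in the filtration of $(W,G^\delta,\alpha)$. By uniqueness, its solution is independent of $G(\delta)$. Again by uniqueness, it coincides on $[\delta,T]\times E_j$ with the solution for $v$. Moreover $Y(0)=\E Y(\delta)$ in this model. Hence $O(\fm^\delta,v)=\sum_j\mu_jO(\fm^\delta,v_j)$, and Lemma \ref{le:cons}(b) finishes the proof for small $\delta$.
\end{proof}

\subsection{Weak Compactness of the Cost Functionals}

Let $\ell^\infty(\cV_r)$ be the Banach space of bounded real functions on $\cV_r$ with the supremum norm.

\begin{theorem}\label{th:wc}
For every $r$, the set $\{J(\fm,\cdot):\fm\text{ is a model}\}$ is relatively weakly compact in $\ell^\infty(\cV_r)$.
\end{theorem}

The set is not norm compact in general; see Section \ref{s5}. The idea of the proof is that one control can follow the time oscillations of only a few members of an almost orthogonal sequence of models. Two lemmas make this precise, in the following setting.

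Fix $\Phi,\Psi,\Lambda$ and finitely many time-independent sets of running coefficients, indexed by $a\in A$, all obeying the bounds of Assumption \ref{A1}. A Borel map $c:[0,T]\to A$ defines the model that uses the set $c(t)$ at time $t$. Denote its cost by $J(c,v)$. Let $c_m$, $m\ge1$, be such maps, and let $\nu_a:[0,T]\to[0,1]$ be Borel. Suppose that the functions $\zeta_{m,a}=\one_{\{c_m=a\}}-\nu_a$ satisfy
\begin{equation}\label{bessel}
\sum_m\Big|\int_0^T\zeta_{m,a}\psi\,dt\Big|^2\le(T+1)\int_0^T|\psi|^2dt,\qquad\psi\in L^2(0,T),\ a\in A.
\end{equation}
Fix also uniformly bounded controls $v_n$, and finitely supported probabilities $\pi_n$ on $\mathbb N$ with $\max_m\pi_n(m)\to0$. We use the following terms.

\begin{itemize}
\item An \emph{array} is a family $\xi=(\xi_{n,m})$ of complex random variables or processes. Operations on arrays act for each fixed $(n,m)$, and bounds are uniform in $(n,m)$. An array is \emph{blind} if it does not depend on $m$. We write $\E_n\xi=\sum_m\pi_n(m)\E\xi_{n,m}$.

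\item A \emph{symbol} $\eta$ assigns a blind predictable array $\eta(\cdot,a)$ to each $a\in A$. It defines the array $\eta^c(t)=\eta(t,c_m(t))$ and the blind array $\eta^\nu(t)=\sum_a\nu_a(t)\eta(t,a)$.

\item A \emph{phase} is an array
$$\varphi(t)=\int_0^t\gamma^c\cdot dB+\sum_\ell\int_0^t\gamma_\ell^c\,dN_\ell,$$
where $\gamma$ and $\gamma_\ell$ are bounded symbols with values in $\R^2$ and $\R$. Phases form a real vector space, are stable under stopping at deterministic times, and satisfy $\E|\varphi(t)-\varphi(s)|^2\le C|t-s|$.

\item An \emph{elementary variable at time $t$} is a finite sum of arrays $\eta e^{\ii\varphi(t)}$, with $\eta$ blind, bounded and $\mathscr F_t$-measurable. An \emph{elementary process} is a finite sum of arrays $\eta^ce^{\ii\varphi_-}$, with $\eta$ a bounded symbol.

\item $\sA_t$ is the closure of the elementary variables at time $t$, among $\mathscr F_t$-measurable arrays, for the pseudodistance $\limsup_n\E_n[1\wedge|\xi-\xi'|]$. Likewise $\sB$ is the closure of the elementary processes, among predictable arrays, for $\limsup_n\E_n\int_0^T1\wedge|\psi-\psi'|\,dt$.
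\end{itemize}

Stopping the phases shows that $\sA_s\subset\sA_t$ for $s\le t$. Since $\eta^c-\eta^\nu=\sum_a\zeta_{m,a}\eta(\cdot,a)$, applying \eqref{bessel} path by path gives
\begin{equation}\label{nonres}
\E_n\Big|\int_s^t(\eta^c-\eta^\nu)\,du\Big|^2\le C\max_m\pi_n(m)\longrightarrow0
\end{equation}
for every symbol $\eta$ that is bounded in $\|\cdot\|_2$.

\begin{lemma}\label{le:alg}
\begin{itemize}
\item[(a)] Each of the classes $\sA_t$ and $\sB$ is stable under continuous functions of finitely many members. Each contains the blind arrays that are bounded in $L^1$ and have the required measurability. If $1\le q<p$, a member bounded in $L^p$ is a limit of elementary arrays for the seminorm $\limsup_n(\E_n|\cdot|^q)^{1/q}$. For processes, these norms include integration in time.
\item[(b)] If $U$ is c\`adl\`ag, $U(t)\in\sA_t$ for all $t$, and $\E|U(t)-U(s)|^2\le C|t-s|$, then $U_-\in\sB$.
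\item[(c)] Let $\psi\in\sB$. If $\psi$ is bounded in $\|\cdot\|_2$, then $\int_0^t\psi\,du\in\sA_t$. If it is bounded in $\|\cdot\|_4$, the same holds for its integrals against $W$, $G$ and $M_\ell$.
\item[(d)] Let $\xi\in\sA_T$ be bounded in $L^4$. Then $\E\xi\in\sA_0$. The left limits of the martingale $\E[\xi|\mathscr F_t]$ and the integrands in its representation belong to $\sB$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Elementary arrays are bounded, and they form an algebra that contains the constants and is closed under conjugation. By the Stone--Weierstrass theorem, a continuous function of elementary arrays is a uniform limit of elementary arrays. A general member $\xi$ is a limit of bounded arrays, so $\limsup_n\E_n\one_{\{|\xi|>\rho\}}\to0$ as $\rho\to\infty$. Uniform continuity on balls now gives the first claim. The second follows by truncation.

For the third, let $P_\rho$ be the projection of $\mathbb C$ onto the disc of radius $\rho$. For large $\rho$, the array $\xi-P_\rho\xi$ is uniformly small in $L^q$. For elementary $\xi'$ we have $|P_\rho\xi-P_\rho\xi'|^q\le C_\rho(1\wedge|\xi-\xi'|)$, and $P_\rho\xi'$ is a uniform limit of elementary arrays.

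(b) If $\xi\in\sA_s$, then $\xi\one_{(s,t]}\in\sB$, as one sees by stopping the phases at $s$. The step processes $\sum_jU(t_j)\one_{(t_j,t_{j+1}]}$ converge to $U_-$ in $\|\cdot\|_2$, uniformly in $(n,m)$.

(c) By (a), with $q=1$ for the Lebesgue integral and $q=2$ for the stochastic integrals, we may take $\psi=\eta^ce^{\ii\varphi_-}$. Freezing the phase on a grid of mesh $\tau$ changes $\psi$ by $O(\tau^{1/2})$ in $\|\cdot\|_2$. It therefore suffices to integrate $\eta^c$ over an interval $(s,t]$, with $\eta$ a bounded real symbol.

By \eqref{nonres}, $\int_s^t\eta^cdu$ is at pseudodistance zero from a bounded blind array, so it lies in $\sA_t$. The integrals of $\eta^c$ against $W$, $G$ and $N_\ell$ are values $\varphi(t)$ of phases. They lie in $\sA_t$ because
$$\Big|\varphi(t)-\frac{e^{\ii\eps\varphi(t)}-1}{\ii\eps}\Big|\le\frac\eps2\varphi(t)^2 .$$
Finally, $dM_\ell=dN_\ell-\lambda_\ell\,dt$ and $\lambda_\ell\eta$ is a bounded symbol.

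(d) By (a), Lemma \ref{le:std}(i) with $p=2$, and linearity, we may take $\xi=\eta U(T)$, where $\eta$ is blind and bounded and $U=e^{\ii\varphi}$. Let $\gamma,\gamma_\ell$ be the symbols of $\varphi$, and define the bounded symbols
$$\varrho_\ell=e^{\ii\gamma_\ell}-1,\qquad\kappa=-\tfrac12|\gamma|^2+\sum_\ell\lambda_\ell\varrho_\ell .$$
Then $dU=U_-(\kappa^cdt+\ii\gamma^c\cdot dB+\varrho^c\bullet dM)$. Consider the linear backward equation with averaged coefficients
$$dy=-\chi^\nu dt+z\cdot dB+k\bullet dM,\qquad y(T)=\eta,$$
where
$$\chi(\cdot,a)=\kappa(\cdot,a)y_-+\ii\gamma(\cdot,a)\cdot z+\sum_\ell\lambda_\ell\varrho_\ell(\cdot,a)k_\ell .$$
Its data are blind, so its solution is blind. By Lemma \ref{le:std}(iii), the solution and the symbol $\chi$ are bounded in $\cH^4$. It\^o's formula gives
\begin{equation}\label{prod}
d(yU)=dD+U_-(z+\ii y_-\gamma^c)\cdot dB+\sum_\ell U_-\big(k_\ell+\varrho_\ell^c(y_-+k_\ell)\big)\one_{\{\lambda_\ell>0\}}dM_\ell,
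\end{equation}
with $D(t)=\int_0^tU(\chi^c-\chi^\nu)\,du$.

We claim that $\E_n|D(t)|^2\to0$ for each $t$. Let $U^\tau$ be $U$ frozen on a grid of mesh $\tau$. Since $|U|=1$, we have $\|U-U^\tau\|_{\cH^4}^4\le4T\|U-U^\tau\|_2^2\le C\tau$. Replacing $U$ by $U^\tau$ therefore changes $D(t)$ by at most $C\tau^{1/4}$ in $L^2$. After this replacement, the integral tends to zero by \eqref{nonres}. This proves the claim, and dominated convergence gives $\E_n\int_0^T|D|^2dt\to0$ as well.

By \eqref{prod}, the martingale with terminal value $\xi-D(T)$ is $yU-D$. Its initial value $y(0)$ lies in $\sA_0$. Its left limits and its integrands lie in $\sB$, by (a) and the claim. By Lemma \ref{le:std}(i), adding $D(T)$ to the terminal value changes these arrays by pseudodistance zero.
\end{proof}

\begin{lemma}\label{le:conc}
In the above setting,
$$\lim_{n\to\infty}\sum_{m,m'}\pi_n(m)\pi_n(m')\,|J(c_m,v_n)-J(c_{m'},v_n)|=0.$$
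\end{lemma}

\begin{proof}
The solutions of \eqref{sys} for $(c_m,v_n)$ form arrays. Since the controls are uniformly bounded, $X$ is bounded in every $\cS^p$. A running coefficient has the form
$$\sum_{a,i}\one_{\{c_m(t)=a\}}\one_{\{\alpha(t-)=i\}}\phi_a(\,\cdot\,,v_n(t),i).$$
The indicators and $v_n$ lie in $\sB$. Each $\phi_a$ is Lipschitz on bounded sets, so it extends continuously to the whole space. By Lemma \ref{le:alg}(a), inserting real members of $\sB$ into a running coefficient gives a member of $\sB$.

\emph{Step 1 ($X$ and $R$).} Let $X^j$ be the Picard iterates starting from $X^0=x_0$. They are bounded in $\cS^4$ and satisfy $\E|X^j(t)-X^j(s)|^2\le C|t-s|$. If $X^j_-\in\sB$, then Lemma \ref{le:alg}(c) gives $X^{j+1}(t)\in\sA_t$, and Lemma \ref{le:alg}(b) gives $X^{j+1}_-\in\sB$. The iterates converge uniformly in $(n,m)$, so $X(T)\in\sA_T$ and $X_-\in\sB$.

Next, $\log R(T)=\int h\,dG-\frac12\int h^2dt$ lies in $\sA_T$. Hence $R(T)\Psi(X(T))$ lies in $\sA_T$, and it is bounded in $L^4$. Its expectation lies in $\sA_0$ by Lemma \ref{le:alg}(d).

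\emph{Step 2 ($Y$).} Start the backward Picard iteration from zero. Suppose that $(Y^j_-,Z^j,\bar Z^j,K^j)$ lies in $\sB$ and is bounded in $\cH^4$. The generator $f^j$ evaluated along this iterate has the same two properties. Put $F^j(t)=\int_0^tf^jdu$. Then $F^j(t)\in\sA_t$ and $F^j\in\sB$, by Lemma \ref{le:alg}(c) and (b). The array
$$\xi^j=\Phi(X(T),\alpha(T))+F^j(T)$$
lies in $\sA_T$ and is bounded in $L^4$. The next iterate is $Y^{j+1}(t)=\E[\xi^j|\mathscr F_t]-F^j(t)$, together with the integrands of $\xi^j$. By Lemmas \ref{le:alg}(d) and \ref{le:std}(i), it satisfies the induction hypothesis, and $Y^{j+1}(0)\in\sA_0$. Uniform convergence of the iterates gives $Y(0)\in\sA_0$.

\emph{Step 3.} The bounded array of numbers $J(c_m,v_n)$ thus lies in $\sA_0$. Since $\mathscr F_0$ is trivial, elementary variables at time $0$ are numbers that do not depend on $m$. The triangle inequality gives the assertion with $1\wedge|\cdot|$ in place of $|\cdot|$, and boundedness removes the truncation.
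\end{proof}

\begin{proof}[Proof of Theorem \ref{th:wc}]
\emph{Step 1 (finitely many coefficients).} Fix $u_0\in V$ and a large $\rho\ge|u_0|$. For $v\in\cV_r$, let $v^\rho$ equal $v$ where $|v|\le\rho$, and $u_0$ elsewhere. Then $v^\rho\in\cV_r$ and $\|v-v^\rho\|_3^3\le C_r/\rho$.

On the ball of radius $\rho$, the time sections of the running coefficients of all models are uniformly bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli theorem they contain a finite $1/\rho$-net, indexed by a set $A$. The same is true of the triples $(\Phi,\Psi,\Lambda)$. Given a model, let $c(t)$ be the first index whose element is within $1/\rho$ of the section at time $t$. This map is Borel, because the distance is a supremum over a countable dense set.

By Lemma \ref{le:cons}(a) and (c), $J(\fm,v)$ differs from $J(c,v^\rho)$ by at most $C_r\rho^{-1/6}$ on $\cV_r$, for one of finitely many triples. By Lemma \ref{le:ban}(i) and (iv), it suffices to fix $\rho$ and a triple, and to show that every sequence $S_m(v)=J(c_m,v^\rho)$ has a weakly convergent subsequence in $\ell^\infty(\cV_r)$.

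\emph{Step 2 (an almost orthogonal subsequence).} Pass to a subsequence along which each $\one_{\{c_m=a\}}$ converges weakly in $L^2(0,T)$ to some $\nu_a$. Pass to a further subsequence such that
$$|\langle\zeta_{m,a},\zeta_{m',a}\rangle_{L^2}|\le2^{-m}\qquad(m'<m,\ a\in A).$$
The absolute row sums of the Gram matrix of $(\zeta_{m,a})_m$ are at most $T+m2^{-m}\le T+1$. Its operator norm is therefore at most $T+1$, which is \eqref{bessel}.

\emph{Step 3 (averages).} For a finite set $I\subset\mathbb N$, let $S_I$ be the average of $S_m$ over $m\in I$. Take any finite sets $I_n,I'_n$ whose sizes tend to infinity, and any $v_n\in\cV_r$. Let $\pi_n$ be the mean of the uniform distributions on $I_n$ and $I_n'$. Lemma \ref{le:conc}, applied to $v_n^\rho$, gives
$$|S_{I_n}(v_n)-S_{I'_n}(v_n)|\le4\sum_{m,m'}\pi_n(m)\pi_n(m')|S_m(v_n)-S_{m'}(v_n)|\longrightarrow0.$$
Since these choices were arbitrary, $S_I$ converges in norm to some $S$ as $|I|\to\infty$.

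If $S_m$ did not converge weakly to $S$, some bounded linear functional would be at least $1$ at $S_m-S$ for infinitely many $m$. Averaging over these $m$ contradicts the norm convergence.
\end{proof}

\subsection{The Equivalent Problem}

\begin{theorem}\label{th:eq}
Let Assumption \ref{A1} hold and let every $\Lambda_\th$ be convex. There are priors $Q_n\in\cQ$ and a function $J_*\le J$ on $\cV_{ad}$ such that
$$J_{Q_n}\to J_*\ \text{ uniformly on every }\cV_r,\qquad\inf_{\cV_{ad}}J_*=\inf_{\cV_{ad}}J.$$
A control $\h v$ solves Problem (P) if and only if it minimizes $J_*$ and $J_*(\h v)=J(\h v)$. If $V$ is bounded, then
\begin{equation}\label{minmax}
\inf_{v\in\cV_{ad}}\sup_{Q\in\cQ}J_Q(v)=\sup_{Q\in\cQ}\inf_{v\in\cV_{ad}}J_Q(v).
\end{equation}
Under Assumption \ref{A2} one can take $Q_n\equiv\overline Q$. Then \eqref{minmax} holds for every $V$, and $\overline Q$ attains the supremum on the right.
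\end{theorem}

\begin{proof}
\emph{Step 1 (choice of $J_*$).} Let $\mathcal C$ be the closure of $\{J_Q:Q\in\cQ\}$ for pointwise convergence on $\cV_{ad}$. It is convex, and it is compact by \eqref{bd} and Tychonoff's theorem. All its members are at most $J$. Put $\underline J=\inf J$. We seek $J_*\in\mathcal C$ with $J_*\ge\underline J$ everywhere, and may assume $\underline J>-\infty$.

Suppose that there is none. By compactness, there are $v_1,\dots,v_N$ such that the compact convex set $\{(S(v_j))_{j\le N}:S\in\mathcal C\}$ does not meet $[\underline J,\infty)^N$. Strict separation gives a probability vector $\mu$ with
$$\sup_{Q\in\cQ}\sum_j\mu_jJ_Q(v_j)<\underline J.$$
By Lemma \ref{le:mix} and the convexity of $\Lambda_\th$, for each $\eps>0$ there is a control $v$ such that $J_\th(v)\le\sum_j\mu_jJ_\th(v_j)+(1+L)\eps$ for all $\th$. For small $\eps$ this gives $J(v)<\underline J$, a contradiction.

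\emph{Step 2 (uniform approximation).} Fix $r$ and restrict all functions to $\cV_r$. By Theorem \ref{th:wc} and Lemma \ref{le:ban}(ii), the closed convex hull $\mathcal K$ of $\{J_\th:\th\in\Th\}$ is weakly compact in $\ell^\infty(\cV_r)$. Weakly compact sets are compact, hence closed, for pointwise convergence.

Each $J_Q$ lies in $\mathcal K$. Otherwise a finite linear combination of evaluations would strictly separate it from $\mathcal K$. This is impossible, since the value of such a functional at $J_Q$ is the $Q$-average of its values at the $J_\th$.

The norm closure of the convex set $\{J_Q:Q\in\cQ\}$ is therefore a weakly closed subset of $\mathcal K$. It is weakly compact, hence pointwise closed, and so it contains $J_*$. For all large $n$ we can thus choose $Q_n\in\cQ$ with $\sup_{\cV_n}|J_{Q_n}-J_*|\le1/n$.

\emph{Step 3 (consequences).} The characterization follows from $\inf J_*=\underline J\le J_*\le J$. If $V$ is bounded, then $\cV_{ad}=\cV_r$ for large $r$, so $\inf J_{Q_n}\to\underline J$. This gives \eqref{minmax}. Under Assumption \ref{A2}, Lemma \ref{le:cons}(d) shows that $Q\mapsto J_Q$ is continuous for pointwise convergence. Its image is compact and equals $\mathcal C$, so $J_*=J_{\overline Q}$ for some $\overline Q\in\cQ$.
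\end{proof}

\begin{remark}\label{re:sharp}
None of the following three restrictions on \eqref{minmax} can be dropped. In each example $T=1$, $\Lambda(y)=y$ unless stated otherwise, unmentioned coefficients vanish, and $\cQ$ consists of the finitely supported priors.
\begin{itemize}
\item[(a)] \emph{Boundedness of $V$, when Assumption \ref{A2} fails.} Let $V=\Th=\R$ and $f_\th=\tanh(\th-v)$. The two sides of \eqref{minmax} are $1$ and $-1$.
\item[(b)] \emph{Convexity of $\Lambda_\th$.} Let $V=[-1,1]$, $\Th=\{-1,1\}$, $f=v$, and $\Lambda_\th(y)=\th y-y^2$ for $|y|\le1$. The two sides are $0$ and $-1$.
\item[(c)] \emph{Deterministic coefficients.} Let $V=\{-1,1\}$, $\Th=\cV_{ad}$ and $f_\th=\th(t)v$. The left side is $1$. The right side is at most $0$, because $J_Q(-v)=-J_Q(v)$.
\end{itemize}
\end{remark}

\section{Maximum Principle and Sufficient Condition}\label{s4}

In this section $\Lambda_\th$ need not be convex, and we add the following smoothness assumption.

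\begin{assumption}\label{A3}
The coefficients are defined and satisfy Assumption \ref{A1} for $v$ in the convex hull of $V$. They are differentiable in $(x,y,z,\bar z,k,v)$, with $L$-Lipschitz derivatives. Derivatives in $v$ are taken along the affine hull of $V$.
\end{assumption}

Assumptions 3 and 4 of \cite{HWX} imply our Assumptions \ref{A1}--\ref{A3}. The controls in \cite{HWX} satisfy $\sup_t\E|v(t)|^4<\infty$. They include all bounded controls, so by Lemma \ref{le:cons}(a) a control that is optimal there is optimal here.

\subsection{Variational Inequality}

Fix $\h v\in\cV_{ad}$ and mark its states with a hat. Let
$$\wt\Lambda_\th(y)=\Lambda_\th(\h Y_\th(0))+\Lambda_\th'(\h Y_\th(0))\big(y-\h Y_\th(0)\big),$$
and define $\wt J_\th,\wt J_Q,\wt J$ with $\wt\Lambda_\th$ in place of $\Lambda_\th$. The state equation and $\Psi_\th$ are not linearized. Note that $\wt J_\th(\h v)=J_\th(\h v)$.

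By \eqref{bd}, the new data satisfy Assumption \ref{A1} with a larger $L$. They also inherit Assumption \ref{A2}. Indeed, $\h Y_\th(0)$ is then continuous in $\th$, and $\Lambda'_\th(y)$ is jointly continuous as a uniform limit of difference quotients.

\begin{lemma}\label{le:vi}
Under Assumptions \ref{A1} and \ref{A3}, if $\h v$ is optimal, then $\wt J(v)\ge\wt J(\h v)$ for all $v\in\cV_{ad}$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{le:mix} to $\h v$ and $v$ with weights $1-\mu$ and $\mu$, and let the error tend to zero. Since $|\Lambda_\th(y)-\wt\Lambda_\th(y)|\le L|y-\h Y_\th(0)|^2$, optimality gives
$$J(\h v)\le\sup_{Q\in\cQ}\big[(1-\mu)J_Q(\h v)+\mu\wt J_Q(v)\big]+C\mu^2\le(1-\mu)J(\h v)+\mu\wt J(v)+C\mu^2.$$
Subtract $(1-\mu)J(\h v)$, divide by $\mu$, and let $\mu\downarrow0$.
\end{proof}

\subsection{Adjoint Equations and the Maximum Principle}

We use the adjoint equations of \cite{HWX}. The index $\th$ is omitted, subscripts denote derivatives, and all coefficients are evaluated along $\h v$ and its state. With $d\overline W=dG-h\,dt$, the equations are
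$$\left\{\begin{aligned}
dp^A&=q^AdW+\bar q^Ad\overline W+k^A\bullet dM,\\
dp^F&=p^F_-\Big(f_y\,dt+f_z\,dW+(f_{\bar z}-h)\,d\overline W+f_k\sum_\ell dM_\ell\Big),\\
dp^B&=-\Big((b_x-\bar\si h_x)p^B+\si_xq^B+\bar\si_x\bar q^B+\sum_\ell\lambda_\ell\beta_{\ell,x}k^B_\ell+h_x\bar q^A-f_xp^F\Big)dt\\
&\qquad+q^BdW+\bar q^Bd\overline W+k^B\bullet dM,\\
p^A(T)&=\Psi(\h X(T)),\qquad p^F(0)=-\Lambda'(\h Y(0)),\qquad p^B(T)=\Psi_x-\Phi_xp^F(T).
\end{aligned}\right.$$
We solve them under $\P$. By Lemma \ref{le:std}, $p^F$ is bounded in every $\cS^p$ and both backward solutions are bounded in $\cS^2\times\cH^2$, uniformly in $\th$.

For $u$ in the convex hull of $V$, define the Hamiltonian
$$H_\th(t,u)=b(u)p^B+\si(u)q^B+\bar\si(u)\bar q^B+\sum_\ell\lambda_\ell\beta_\ell(u)k_\ell^B-f(u)p^F,$$
where only the control argument is changed to $u$. It differs from the Hamiltonian of \cite{HWX} by terms free of $u$. Put $\Delta H_\th(t,u)=H_\th(t,u)-H_\th(t,\h v(t))$. For a prior $Q$, let
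$$g_Q(t)=\int_\Th\E\big[\h R_\th(t)\,\partial_uH_\th(t,\h v(t))\,\big|\,\mathcal G_t\big]Q(d\th),\qquad
\mathbf H_Q(t,u)=\int_\Th\E\big[\h R_\th(t)\,\Delta H_\th(t,u)\,\big|\,\mathcal G_t\big]Q(d\th).$$
By H\"older's inequality, $g_Q$ is bounded in $\|\cdot\|_{4/3}$, and $u\mapsto\mathbf H_Q(\cdot,u)$ is locally bounded and locally Lipschitz in $\|\cdot\|_{6/5}$. These bounds are uniform in $Q$.

\begin{lemma}\label{le:exp}
Let Assumptions \ref{A1} and \ref{A3} hold, and let $v\in\cV_{ad}$ with $\eps:=\|v-\h v\|_4\le1$. Put
$$s_\th=\|X^v_\th-\h X_\th\|_{\cS^4}+\|Y^v_\th-\h Y_\th\|_{\cS^2}+\|\Xi^v_\th-\h\Xi_\th\|_2 .$$
With $C$ independent of $\th$, $Q$ and $v$, we have $s_\th\le C\eps$ and
\begin{align}
\Big|\wt J_\th(v)-\wt J_\th(\h v)-\E\int_0^T\h R_\th\,\Delta H_\th(t,v(t))\,dt\Big|&\le Cs_\th\eps^{1/3},\label{exp1}\\
\Big|\wt J_Q(v)-\wt J_Q(\h v)-\E\int_0^T\langle g_Q,v-\h v\rangle\,dt\Big|&\le C\eps^{4/3}.\label{exp2}
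\end{align}
Both estimates also hold with $J$ in place of $\wt J$.
\end{lemma}

\begin{proof}
Drop $\th$ and put $w=v-\h v$ and $\xi=X^v-\h X$. Let $\delta$ denote the total change of a quantity, and $\Delta$ its change when only the control argument is altered. Lemma \ref{le:std} gives $s\le C\eps$. We write $\simeq$ for equality up to $Cs\eps^{1/3}$.

\emph{Step 1 (remainders).} For $\phi=b,\si,\bar\si,\beta,h$ we have $\delta\phi=\phi_x\xi+\Delta\phi+r_\phi$, where
\begin{equation}\label{rem}
|r_\phi|\le C|\xi|\min\{1,|\xi|+|w|\}\le C|\xi|(|\xi|+|w|)^{1/3},\qquad\|r_\phi\|_3\le Cs\eps^{1/3}.
\end{equation}
Write $\delta f=\nabla_\Xi f\cdot\delta\Xi+\Delta f+r_f$. The Lipschitz bound on the derivatives gives $\|r_f\|_1\le Cs\eps$, and their growth gives $\|r_f\|_2\le Cs$. By interpolation, $\|r_f\|_{4/3}\le Cs\eps^{1/2}$.

The Taylor remainders of $\Phi$ and $\Psi$ are at most $Cs^2$ in $L^2$. Since $|\delta h|^8\le C|\xi|^4$, Lemma \ref{le:std}(ii) also gives $\|\delta R\|_{\cS^4}\le C\|\h R\,\delta h\|_4\le Cs^{1/2}$.

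\emph{Step 2 (duality).} We apply It\^o's formula under $\P$ to three products. By H\"older's inequality, each has an integrable supremum and an integrable drift, so localization allows us to take expectations.

The drift of $R^vp^A$ is $R^v\bar q^A\delta h$, and $p^A(0)=\E[\h R(T)\Psi(\h X(T))]$. Hence
\begin{equation}\label{d1}
\delta\E[R(T)\Psi(X(T))]=\E\Big[R^v(T)\delta\Psi+\int_0^TR^v\bar q^A\delta h\,dt\Big]\simeq\E\Big[\h R(T)\Psi_x\xi(T)+\int_0^T\h Rh_x\bar q^A\xi\,dt\Big].
\end{equation}
The process $\Gamma=-\h Rp^F$ satisfies $d\Gamma=\Gamma_-(f_ydt+f_zdW+f_{\bar z}dG+f_k\sum_\ell dM_\ell)$. The product $\Gamma\,\delta Y$ therefore gives
\begin{equation}\label{d2}
\Lambda'(\h Y(0))\,\delta Y(0)\simeq-\E\Big[\h R(T)p^F(T)\Phi_x\xi(T)+\int_0^T\h Rp^F(f_x\xi+\Delta f)\,dt\Big].
\end{equation}
Finally,
$$d\xi=\big(\delta b-(\bar\si+\delta\bar\si)\delta h\big)dt+\delta\si\,dW+\delta\bar\si\,d\overline W+\delta\beta\bullet dM,$$
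and $\delta\bar\si\,\delta h$ obeys \eqref{rem}. Apply It\^o's formula to $\h Rp^B\xi$, and estimate the remainders by H\"older's inequality with exponents $6,2,3$. This gives
\begin{equation}\label{d3}
\E[\h R(T)p^B(T)\xi(T)]\simeq\E\int_0^T\h R\big[(f_xp^F-h_x\bar q^A)\xi+\Delta H(t,v(t))+p^F\Delta f\big]dt.
\end{equation}
Adding \eqref{d1} and \eqref{d2} and inserting \eqref{d3} proves \eqref{exp1}.

\emph{Step 3.} We have
$$|\Delta H(t,v)-\langle\partial_uH(t,\h v),w\rangle|\le C(|p^B|+|q^B|+|\bar q^B|+|k^B|)|w|^{4/3}+C|p^F||w|^2 .$$
After multiplication by $\h R$, the right side has integral at most $C\eps^{4/3}$. Since $w$ is $\G$-predictable, \eqref{exp2} follows. The last assertion holds because $|J_\th(v)-\wt J_\th(v)|\le Ls^2$.
\end{proof}

For $u\in V$, the tangent cone is $T_V(u)=\{w:\operatorname{dist}(u+\tau w,V)=o(\tau)\text{ as }\tau\downarrow0\}$. It contains $V-u$ when $V$ is convex. We can now state the main result.

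\begin{theorem}\label{th:mp}
Let Assumptions \ref{A1} and \ref{A3} hold, and let $\h v$ solve Problem (P). There are priors $Q_n\in\cQ$ with the following properties.
\begin{itemize}
\item[(i)] $J_{Q_n}(\h v)\to J(\h v)$.
\item[(ii)] For every $r\ge\|\h v\|_4$, \ $\wt J_{Q_n}(\h v)-\inf_{v\in\cV_r}\wt J_{Q_n}(v)\to0$.
\item[(iii)] $g_{Q_n}$ converges in $\|\cdot\|_{4/3}$ to a process $g$ such that, $dt\otimes\P$-a.e.,
$$\langle g(t),w\rangle\ge0\qquad\text{for all }w\in T_V(\h v(t)).$$
\item[(iv)] If $\si_\th,\bar\si_\th,\beta_\th$ do not depend on the control, then for every $u\in V$ the process $\mathbf H_{Q_n}(\cdot,u)$ converges in $\|\cdot\|_{6/5}$ to a nonnegative limit.
\end{itemize}
Under Assumption \ref{A2} one can take $Q_n\equiv\overline Q$, so that $J_{\overline Q}(\h v)=J(\h v)$ and $\h v$ minimizes $\wt J_{\overline Q}$ over all of $\cV_{ad}$. If every $\Lambda_\th$ is convex, the theorem also holds with $J$ in place of $\wt J$. If both conditions hold, the same $\overline Q$ serves for all optimal controls.
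\end{theorem}

\begin{proof}
\emph{Step 1 (the priors).} By Lemma \ref{le:vi}, $\h v$ minimizes $\wt J$. Apply Theorem \ref{th:eq} to the affine functions $\wt\Lambda_\th$. We obtain priors $Q_n$ such that $\wt J_{Q_n}$ converges, uniformly on every $\cV_r$, to a function with minimum $J(\h v)$ at $\h v$. This gives (i) and (ii). If the $\Lambda_\th$ are convex, we may apply Theorem \ref{th:eq} to the original problem instead, and its priors do not depend on $\h v$. Under Assumption \ref{A2} the sequence is constant.

The uniform convergence survives if $Q_n$ is replaced by a convex combination of $Q_n,Q_{n+1},\dots$. Let $(u_j)$ be dense in $V$. By reflexivity and a diagonal argument, we may assume that $g_{Q_n}$ and all $\mathbf H_{Q_n}(\cdot,u_j)$ converge weakly. By Mazur's theorem, we can choose the $n$th convex combination so that the first $n$ of these processes are within $1/n$ of their limits. Then all of them converge in norm. By the Lipschitz bound in $u$, the process $\mathbf H_{Q_n}(\cdot,u)$ converges to some $\mathbf H(\cdot,u)$ for every $u\in V$.

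\emph{Step 2 (proof of (iii)).} From (ii) and \eqref{exp2},
\begin{equation}\label{vi}
\E\int_0^T\langle g,v-\h v\rangle\,dt\ge-C\|v-\h v\|_4^{4/3}\qquad\text{whenever }\|v-\h v\|_4\le1.
\end{equation}
Define
$$D_N(t)=\inf\big\{N\langle g(t),u-\h v(t)\rangle:u\in V,\ |u-\h v(t)|<1/N\big\}\in[-|g(t)|,0].$$
The infimum may be taken over the points $u_j$, so $D_N$ is $\G$-predictable. Selecting the first suitable $u_j$ gives $v_N\in\cV_{ad}$ with $|v_N-\h v|<1/N$ and $N\langle g,v_N-\h v\rangle\le D_N+1/N$. By \eqref{vi}, $\E\int_0^TD_Ndt\ge-CN^{-1/3}$ for large $N$. Hence $D_N\to0$ a.e.\ along a subsequence.

If $w\in T_V(\h v(t))$ and $|w|<1$, then $\limsup_ND_N(t)\le\langle g(t),w\rangle$. This proves (iii), with one null set for all $w$.

\emph{Step 3 (proof of (iv)).} Fix $u\in V$, $\rho>0$ and a $\G$-predictable set $E\subset\{|\h v|\le\rho\}$. For an interval $I$ of small length $\tau$, let $v=u$ on $E\cap(I\times\Omega)$ and $v=\h v$ elsewhere. Then $\|v-\h v\|_4\le C\tau^{1/4}$. Only $b$ and $f$ are perturbed, and
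$$\int_0^T|\Delta b|\,dt\le C\tau,\qquad\int_0^T|\Delta f|\,dt\le C\tau\big(1+\sup_t|\h X(t)|\big).$$
Lemma \ref{le:std} therefore gives $s_\th\le C\tau$. Integrate \eqref{exp1} against $Q_n$, let $n\to\infty$, and use (ii). We obtain
$$\E\int_I\one_E\,\mathbf H(t,u)\,dt\ge-C\tau^{13/12},$$
with $C$ independent of $I$. Summing over a partition of $[0,T]$ into such intervals and letting $\tau\to0$ gives $\E\int_0^T\one_E\mathbf H(t,u)\,dt\ge0$. Since $E$ and $\rho$ are arbitrary, $\mathbf H(\cdot,u)\ge0$.
\end{proof}

\begin{remark}
Consider the setting of \cite{HWX}, where $V$ is convex and Assumption \ref{A2} holds. Let $\E^\th$ be the expectation under $\h R_\th(T)\cdot\P$. By Bayes' formula, (iii) becomes
\begin{equation}\label{post}
\int_\Th\E[\h R_\th(t)|\mathcal G_t]\;\E^\th\big[\langle\partial_uH_\th(t,\h v(t)),u-\h v(t)\rangle\,\big|\,\mathcal G_t\big]\,\overline Q(d\th)\ge0,\qquad u\in V.
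\end{equation}
Up to normalization, $\E[\h R_\th(t)|\mathcal G_t]\,\overline Q(d\th)$ is the posterior law of $\th$. Theorem 4.8 of \cite{HWX} states \eqref{post} without the first factor. The factor is lost at the end of that proof, where the integral over $\Th$ is exchanged with $\E^\th$, which itself depends on $\th$.
\end{remark}

\begin{example}\label{ex:w}
Let $\Th=\{-1,1\}$, let $\cQ$ contain all priors, and let $V=[-2,2]$ and $x_0=0$. Take $b_\th=\frac12(v-\th)^2$, $h_\th=\th$ and $\Psi(x)=x$, with all other coefficients zero. The assumptions of \cite{HWX} hold, and
$$J_\th(v)=\frac12\E\int_0^Te^{\th G(t)-t/2}(v(t)-\th)^2dt.$$
Pointwise minimization shows that $\h v=\tanh G$ minimizes $J_1+J_{-1}$. By symmetry $J_1(\h v)=J_{-1}(\h v)$, so $\h v$ solves Problem (P).

Here $p^B=1$ and $\partial_uH_\th=\h v-\th$. Since $\h v$ is interior to $V$, the unweighted condition would force $\tanh G(t)=\int\th\,\overline Q(d\th)$ a.e., which is impossible. In contrast, \eqref{post} holds with equality for the uniform prior.
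\end{example}

\subsection{Sufficient Condition}

\begin{theorem}\label{th:suf}
Let Assumptions \ref{A1} and \ref{A3} hold. Suppose that $\h v\in\cV_{ad}$ and $(Q_n)\subset\cQ$ satisfy (i) of Theorem \ref{th:mp}. Then $\h v$ is optimal in each of the following cases:
\begin{itemize}
\item[(a)] every $\Lambda_\th$ is convex and (ii) holds;
\item[(b)] $V$ is convex, every $J_\th$ is convex on $\cV_{ad}$, and (iii) holds.
\end{itemize}
\end{theorem}

\begin{proof}
Let $v\in\cV_{ad}$. In case (a) we have $\Lambda_\th\ge\wt\Lambda_\th$, so $J(v)\ge\limsup_n\wt J_{Q_n}(v)\ge J(\h v)$. In case (b), convexity and \eqref{exp2} give
$$J(v)\ge J_{Q_n}(v)\ge J_{Q_n}(\h v)+\E\int_0^T\langle g_{Q_n},v-\h v\rangle\,dt.$$
By (i) and (iii), the limit of the right side is at least $J(\h v)$.
\end{proof}

\section{A Portfolio Selection Problem with Unknown Market Timing}\label{s5}

We return to Example \ref{ex:mot}, choosing representatives so that $\th(t)$ is jointly measurable. In the notation of \eqref{sys},
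$$x_0=0,\qquad b_\th=\th(t)v,\qquad\bar\si_\th=v,\qquad h_\th=\th(t),\qquad\Psi(x)=-x+\tfrac\kappa2x^2,$$
and the other coefficients vanish. Assumptions \ref{A1} and \ref{A3} hold, and $R_\th(t)=\exp(\int_0^t\th\,dG-t/2)$.

Take $\h v=0$. Then $J_\th(0)=0$, so every prior is a worst case. The adjoint equations give $p^B=-1$ and $H_\th(t,u)=-\th(t)u$. Hence $g_Q=-\int\th R_\th\,Q(d\th)$, and since $\kappa\ge0$,
\begin{equation}\label{low}
J_Q(v)\ge\E\int_0^1g_Qv\,dt\ge-\|g_Q\|_2 .
\end{equation}
From $\E[R_\th(t)R_{\th'}(t)]=\exp\int_0^t\th\th'du$ we obtain
\begin{equation}\label{ker}
\|g_Q\|_2^2=\iint\big(e^{\langle\th,\th'\rangle}-1\big)\,Q(d\th)Q(d\th'),
\end{equation}
where the inner product is that of $L^2(0,1)$.

Let $Q_n$ be uniform on the first $n$ Rademacher functions. They are orthonormal, so $\|g_{Q_n}\|_2^2=(e-1)/n$. By \eqref{low}, $J(v)\ge0$ for every $v$, and $\h v=0$ is optimal. The sequence $(Q_n)$ satisfies (i)--(iii) of Theorem \ref{th:mp} with $g=0$.

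No single prior does so. Expand the exponential in \eqref{ker}. Each term is nonnegative, because
$$\iint\langle\th,\th'\rangle^j\,Q(d\th)Q(d\th')=\Big\|\int\th^{\otimes j}\,Q(d\th)\Big\|^2.$$
The term $j=2$ is strictly positive. Indeed, $\Th$ is separable, so some ball of radius $1/2$ has positive mass, and $\langle\th,\th'\rangle\ge1/2$ on that ball. Thus $g_Q\ne0$ for every $Q$. Since $0$ is interior to $V$, condition (iii) fails for every constant sequence.

The example also shows that Theorem \ref{th:wc} fails for the norm topology. If $\kappa=0$ and $\th,\th'$ are distinct Rademacher functions, they have opposite signs half of the time, so
$$\sup_{v\in\cV_{ad}}|J_\th(v)-J_{\th'}(v)|=\|\th R_\th-\th'R_{\th'}\|_1\ge1.$$

\section{Conclusions}\label{s6}

For deterministic coefficients with uniform Lipschitz-type bounds, the cost functionals themselves supply the compactness that earlier maximum principles required of the priors. With Lipschitz derivatives, this gives a maximum principle for every convex set of priors and merely measurable dependence on $\th$. Its multiplier is in general a sequence of priors. When $\Lambda_\th$ is convex, the global part of the principle characterizes optimality. If the domain is nonconvex and the noise is controlled, the global statement still holds, but our pointwise condition involves only tangent directions. We have not derived a pointwise condition with a second-order adjoint process for that case.

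\end{document}
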